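# A short proof of the 2-approximation theorem for feasible cuts

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $G=(V,E)$ be an undirected graph with nonnegative edge capacities, a root $v^*$, and at least one pair of nodes designated as a demand edge. The minimum-capacity feasible $v^*$-cut problem asks for a cheapest cut whose root side contains no such pair. Yu and Cheriyan proved that a cut of capacity at most twice the value of a linear programming relaxation can be found in polynomial time. We give a short proof that needs no rounding procedure: in any exactly optimal solution of the relaxation, the nodes of nonpositive potential already form the root side of such a cut. The analysis is one subtraction followed by one rescaling. The only outside result used is that linear programs with rational data are solvable in polynomial time.

**Key words.** feasible cut, node cover, linear programming relaxation, approximation algorithm

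**AMS(MOS) subject classifications.** 90C27, 68Q25, 05C85, 90C35

## 1 Introduction

Many cut problems become **NP**-hard when the nodes to be cut off must be chosen as well as separated. An example is the minimum-capacity feasible $v^*$-cut problem of Yu and Cheriyan [YC 95], in which at least one node of each given pair must be cut off from a root $v^*$. When the graph is a star centered at $v^*$, this is the weighted node cover problem. The main result of [YC 95] on this problem, Theorem 2.4 there, is a 2-approximation algorithm whose guarantee holds against a linear programming (LP) relaxation. That theorem is our subject. We do not treat the separate results of [YC 95] on multicuts and ratio cuts.

Three approaches to the factor 2 are known to us. The first, due to Ravi and presented in [YC 95], grows a ball around $v^*$ and averages over the resulting nested cuts. Its modern form, *threshold rounding*, is the simplest earlier proof that we know. One cuts the LP potentials at a random threshold in $[0,1/2)$, bounds the probability that each edge is cut, sums over the edges, and removes the randomness by trying all thresholds. The second approach, due to Yu and Cheriyan, interprets the dual LP as a flow problem and applies an augmenting path argument to an optimal flow. The third, due to Hochbaum [H 98, H 02], duplicates the variables, obtains a half-integral solution from a minimum cut in an auxiliary network, and rounds it. For extensions to submodular costs, see [IN 09, H 10].

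In Section 2, we solve the LP and output the nodes whose potential is at most zero. The bound follows from comparing the optimal solution with one other feasible solution. In contrast with threshold rounding, there is no family of cuts, no averaging argument, and no search for a good cut in the family. In contrast with the other two approaches, there is no dual program, flow, auxiliary network, or half-integrality theorem.

The ingredients have precedents. On a star, our rule rounds up every positive variable of the node cover LP. That rule goes back to Hochbaum [H 82] and is usually justified by complementary slackness. Regions at LP distance zero from a terminal are used, together with duality, by Garg et al [GVY 94] for node multiway cuts. Moving a class of variables by a small $\epsilon$ is a familiar device in half-integrality proofs, see [NT 75, IWY 16]. What we contribute is the direct argument below, which we have not found in the literature on feasible cuts.

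### 1.1 Notation

The graph $G=(V,E)$ has a capacity $u_e\ge 0$ on each edge $e$. For $S\subseteq V$, we write $\delta(S)$ for the set of edges with exactly one end in $S$, and $u(\delta(S))$ for their total capacity. A *demand edge* is a pair of distinct nodes. It need not belong to $E$, and it may contain $v^*$. A node set is *feasible* if it does not contain both ends of any demand edge. We denote by $S^{opt}$ a feasible set that minimizes $u(\delta(S))$ subject to $v^*\in S\ne V$.

As is implicit in [YC 95], there is at least one demand edge; otherwise the LP below has value zero and the theorem can fail. Statements about running time assume rational capacities.

## 2 Feasible cuts from optimal potentials

### 2.1 The approximation theorem

The relaxation of [YC 95] has a potential $d_v$ for each node and a length $l_e$ for each edge:

$$
(LP1)\quad\begin{cases}
Z_{LP}=\text{minimize }\sum_e u_e l_e\\
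\text{subject to}\\
|d_v-d_w|\le l_{vw}, & \text{for every edge } vw\\
d_s+d_t\ge 1, & \text{for every demand edge } st\\
d_{v^*}=0.
\end{cases}
$$

Each edge constraint abbreviates two linear inequalities, which together imply $l_{vw}\ge0$.

Every feasible set $X$ containing $v^*$ gives a solution of value $u(\delta(X))$: put $d=1$ outside $X$, put $l=1$ on $\delta(X)$, and set all other variables to zero. Hence $Z_{LP}\le u(\delta(S^{opt}))$. The set $\{v^*\}$ is feasible and the objective is nonnegative, so (LP1) has an optimal solution. One can be computed in polynomial time, as for any feasible and bounded LP with rational data [K 79].

**Theorem 2.1** *Let $(l,d)$ be any optimal solution of (LP1), and let $S=\{v: d_v\le 0\}$. Then $S$ is feasible, $v^*\in S\neq V$, and*

$$Z_{LP}\le u(\delta(S^{opt}))\le u(\delta(S))\le 2Z_{LP}.$$

*In particular, a set with these properties can be found in polynomial time.*

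The idea is to lower all nodes outside $S$ by $\epsilon$. This saves $\epsilon\,u(\delta(S))$, and restoring the demand constraints costs only about $2\epsilon Z_{LP}$.

**Proof** The set $S$ contains $v^*$ and omits an end of every demand edge, since $d_s+d_t>0$. So only the last inequality remains to be shown.

Choose $\epsilon\in(0,1/2)$ with $\epsilon\le d_w$ for all $w\notin S$. Subtract $\epsilon$ from the potential of each node outside $S$ and from the length of each edge in $\delta(S)$. On an edge of $\delta(S)$ the potential difference was at least $\epsilon$, so it drops by exactly $\epsilon$, as does the length. On any other edge neither quantity changes. Thus the edge constraints still hold, $d_{v^*}$ is still zero, and every demand edge now has $d_s+d_t\ge1-2\epsilon$. Dividing all variables by $1-2\epsilon$ therefore gives a solution of (LP1), and so

$$Z_{LP}\le\frac{Z_{LP}-\epsilon\,u(\delta(S))}{1-2\epsilon}.$$

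This rearranges to $u(\delta(S))\le 2Z_{LP}$. □

The number $\epsilon$ occurs only in the analysis. The solution $(l,d)$ need not be basic or half-integral, and its potentials need not be nonnegative or equal to shortest path distances.

### 2.2 Other thresholds and larger commodities

This subsection is not needed for Theorem 2.1. It shows that, for an optimal solution, every threshold tried by threshold rounding succeeds. It also shows that the factor 2 is just the number of nodes in a demand edge.

Replace the demand edges by *commodities* $S_1,\dots,S_k$, $k\ge1$, each having between 2 and $t$ nodes. Call a set feasible if it contains no commodity. Let (LP2) be (LP1) with the demand constraints replaced by $\sum_{v\in S_i}d_v\ge1$ for $i=1,\dots,k$, and let $Z$ be its optimal value. The same 0–1 solutions as before show that (LP2) is a relaxation. A factor of $t$ for this problem is already available from the work of Iwata and Nagano on covering with submodular costs [IN 09].

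**Proposition 2.2** *Let $(l,d)$ be an optimal solution of (LP2), and let $0\le\theta<1/t$. Then $X=\{v:d_v\le\theta\}$ is feasible, contains $v^*$, and satisfies $u(\delta(X))\le tZ$.*

**Proof** We have $v^*\in X$ because $\theta\ge0$. A commodity inside $X$ would have total potential at most $t\theta<1$, so $X$ is feasible.

Choose $\epsilon\in(0,1/t)$ with $\epsilon\le d_w-\theta$ for all $w\notin X$. Subtract $\epsilon$ from the potentials outside $X$ and from the lengths on $\delta(X)$. The potential difference on each edge of $\delta(X)$ was at least $\epsilon$, so the edge constraints survive as in Theorem 2.1. The root keeps potential zero, and each commodity keeps total potential at least $1-t\epsilon$. Dividing by $1-t\epsilon$ gives a solution of (LP2). Hence $(1-t\epsilon)Z\le Z-\epsilon\,u(\delta(X))$, which is the claimed bound. □

## 3 Conclusions

We close with two limits on Theorem 2.1. First, its constant is best possible relative to (LP1). Take a star with center $v^*$, $p\ge2$ leaves and unit capacities, and make every pair of leaves a demand edge. Every feasible $v^*$-cut has capacity at least $p-1$, while giving each leaf potential $1/2$ shows that $Z_{LP}\le p/2$.

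Second, our proof replaces averaging by optimality, and the optimality must be exact. Take a star with center $v^*$ and leaves $a,b,c$, whose edges have capacities $1,1,M$, and let $ab$ be the only demand edge. Then $Z_{LP}=1$. The potentials $d_a=1$, $d_b=0$, $d_c=1/M^2$ give a solution of value $1+1/M$, yet the nodes of potential zero define a cut of capacity $1+M$. Threshold rounding therefore remains the right tool when (LP1) is solved only approximately. Hochbaum's method likewise keeps the advantage of needing only a minimum cut computation. Our simplification concerns the proof and the extraction of the cut, and we claim no improvement in running time.

## References

[GVY 94] N. Garg, V. Vazirani and M. Yannakakis, *Multiway cuts in directed and node weighted graphs*, Proc. 21st ICALP, LNCS 820, Springer, 1994, pp. 487–498.

[H 82] D. S. Hochbaum, *Approximation algorithms for the set covering and vertex cover problems*, SIAM Journal on Computing, 11 (1982), pp. 555–556.

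[H 98] D. S. Hochbaum, *Instant recognition of half integrality and 2-approximations*, Proc. APPROX '98, LNCS 1444, Springer, 1998, pp. 99–110.

[H 02] D. S. Hochbaum, *Solving integer programs over monotone inequalities in three variables: a framework for half integrality and good approximations*, European Journal of Operational Research, 140 (2002), pp. 291–321.

[H 10] D. S. Hochbaum, *Complexity and approximations for submodular minimization problems on two variables per inequality constraints*, arXiv:1010.1945, 2010, revised 2017.

[IN 09] S. Iwata and K. Nagano, *Submodular function minimization under covering constraints*, Proc. 50th IEEE FOCS, 2009, pp. 671–680.

[IWY 16] Y. Iwata, M. Wahlström and Y. Yoshida, *Half-integrality, LP-branching, and FPT algorithms*, SIAM Journal on Computing, 45 (2016), pp. 1377–1411; arXiv:1310.2841.

[K 79] L. G. Khachiyan, *A polynomial algorithm in linear programming*, Soviet Mathematics Doklady, 20 (1979), pp. 191–194.

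[NT 75] G. L. Nemhauser and L. E. Trotter, *Vertex packings: structural properties and algorithms*, Mathematical Programming, 8 (1975), pp. 232–248.

[YC 95] B. Yu and J. Cheriyan, *Approximation algorithms for feasible cut and multicut problems*, full version. Preliminary version in Proc. ESA '95, LNCS 979, Springer, 1995, pp. 394–408. Our citations refer to the full version.
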